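# Exact Recovery for Stochastic Parabolic Inverse Problems from Three Terminal Observations under a Müntz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniqueness theorems for a random source observed at a terminal time use the expectation and covariance of the data, and hence infinitely many realizations. We show that three realizations can suffice for $du=Au\,dt+R(t)f\,dt+g\,dw$, when $A$ has smooth coefficients and the terminal state is observed without error on the whole domain. For known $A$, they determine $g\ne0$ up to sign almost surely if the reciprocals of the distinct eigenvalues excited by $g$ have a divergent sum. Otherwise no finite number of realizations does.

Suppose that the spectrum of $A$ satisfies this Müntz condition, as it does in dimension $d\ge2$ when the multiplicities are bounded. Then, for Baire-generic $g\in L^2$, the same three realizations also determine all coefficients of $A$. Given $R$ and the initial value, they further determine any compactly supported $f$ and the Brownian paths.

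For known $A$ and $r$ Brownian motions, $r+2$ realizations determine the noise covariance under a vector Müntz condition, and $r+1$ do not suffice when $f\in L^2$ is unknown. Finally, for $r=1$, known $A$ and data errors of size $\delta$, we prove a logarithmic error estimate for $g$ under quantitative assumptions. Its limiting exponent $1/2$ for $g\in H_0^1$ is optimal.

## 1 Introduction

Inverse problems for stochastic partial differential equations with terminal data are usually posed in terms of moments. Niu et al. proved that the expectation and covariance of the terminal state determine $f$ and $\pm g$ in a fractional diffusion equation with source $f(x)h(t)+g(x)\dot w(t)$ ([1]). Feng et al. ([2]) and Nie and Deng ([3]) treated fractional Brownian motion. For parabolic equations, Lü ([4]), Li et al. ([5]), and Lü and Wang ([6]) determined sources from boundary data given on the whole probability space.

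One realization is known to suffice in some other settings. Lassas et al. recovered the local strength of a random potential by averaging over frequencies ([7]). Helin et al. ([8]) and Alberti et al. ([9]) recovered a medium from its response to a known random input. We know of no result on exact recovery of a source from finitely many terminal states when the driving noise is unobserved.

Our starting point is the work of Song and Zhang ([10]), who reconstruct $f$ from $N^2$ independent terminal observations by a Bayesian method. They prove uniqueness from the expectation and bound the mean square error by $CN^{-4/3}$. Their main obstacle is the ill-conditioned covariance of the data. We show that this degeneracy carries information, because a single random entire function governs all Fourier coefficients of the noise. This leads to three questions.

- Q1: Can finitely many observations determine the source exactly, and the operator as well?
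- Q2: How many observations are necessary?
- Q3: How large is the error when the number of observations is fixed and they are measured imprecisely?

We consider

$$
\begin{cases}
du=Au\,dt+R(t)f(x)\,dt+\sum_{j=1}^r g_j(x)\,dw_j(t), & (x,t)\in D\times(0,T],\\
u=0, & (x,t)\in\partial D\times(0,T],\\
u=u_0, & t=0.
\end{cases}\tag{1.1}
$$

Here $D\subset\mathbb R^d$ is a bounded connected Lipschitz domain, the $w_j$ are independent standard Brownian motions, and

$$Au=\sum_{i,j}(a_{ij}u_{x_i})_{x_j}-cu .$$

The coefficients are real and smooth on $\bar D$, the matrix $(a_{ij})$ is symmetric and uniformly positive, and $c\ge0$. The case $r=1$ is the model of [10]. Throughout, $D$, $T$ and $r$ are known, and the data are $n$ independent realizations

$$h^{(i)}=u^{(i)}(\cdot,T)\in L^2(D),\qquad i=1,\dots,n.\tag{1.2}$$

Put $L=-A$, and let $\operatorname{sp}L$ be the set of its distinct eigenvalues. The generic statements below require

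$$\sum_{\mu\in\operatorname{sp}L}\mu^{-1}=\infty.\tag{1.3}$$

By Weyl's law, (1.3) holds for $d\ge2$ if the multiplicities are bounded, and it fails for $d=1$.

**The results are as follows.**

For Q1, let $r=1$ and assume (1.3). For a residual set of $g\in L^2(D)$, three observations determine $A$, $\pm g$, any compactly supported $f$, and the Brownian paths, provided $R$ and $u_0$ are known (Theorem 3.4). Each part has its own sufficient condition:

- For known $A$, the recovery of $g$ needs only a Müntz condition.
- The recovery of $f$ needs a unique continuation property, which holds when $g$ and the coefficients are analytic.
- The recovery of $A$ needs $g$ to be rough everywhere, as almost every Matérn field is.

For Q2, let $A$ be known. Under a vector Müntz condition, $r+2$ observations determine $\sum_j g_j\otimes g_j$ (Theorem 3.1). This number cannot be lowered when $f$ ranges over $L^2(D)$ (Theorem 4.1). For $r=1$ and $g\neq0$, the Müntz condition is also necessary (Theorem 4.2).

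For Q3, let $r=1$, let $A$ be known, and assume a quantitative Müntz condition and a bound on $\|L^sg\|$. Three observations with errors $\delta$ then give $\pm g$ within $(\log\frac1\delta)^{-\gamma}$ for every $\gamma<\min(s,\frac12)$, with probability tending to one. No exponent above $\frac12$ is possible on a sufficiently large class of this kind (Theorem 5.1).

We borrow the cross relation between observations from multichannel blind identification ([11, 12]). There the channels are polynomials, and a constant factor remains undetermined. Here they are random entire functions evaluated at an operator that may itself be unknown. The sum in (1.3) is familiar from the control of parabolic equations by a scalar input ([13]).

Section 2 represents the data through entire functions. Section 3 proves the uniqueness theorems, and Section 4 their converses. Section 5 gives the error estimate. Examples and conclusions are in Sections 6 and 7, and two probabilistic lemmas are proved in the Appendix.

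## 2 Preliminaries

### 2.1 Mild solution and its transform

**Assumption 1.** The functions $u_0,f,g_j\in L^2(D)$ are real, and $R\in L^\infty(0,T)$ satisfies $R\ge c_R>0$.

This assumption is always in force. Let $P_\mu$ be the eigenprojections of $L$, and put $\phi(L)=\sum_\mu\phi(\mu)P_\mu$. If $\phi$ is unbounded, identities involving $\phi(L)$ are read after applying each $P_\mu$. We regard $g=(g_j)$ as a column. Replacing $g$ by $Og$ with $O$ orthogonal does not change the law of $u$, so $g$ can be determined only up to this change.

For a continuous path $b$ on $[0,T]$ with $b(0)=0$, define the entire function

$$\hat b(z)=\int_0^Te^{-zs}\,db(s):=e^{-zT}b(T)+z\int_0^Te^{-zs}b(s)\,ds.\tag{2.1}$$

The map $b\mapsto\hat b$ is injective, and

$$|\hat b(z)|\le\|b\|_\infty(1+T|z|)e^{T\max(0,-\operatorname{Re}z)},\qquad |\hat b(t)|\le\|b\|_\infty\quad(t\ge0).\tag{2.2}$$

Thus $\hat b$ belongs to the algebra $\mathcal H$ of holomorphic functions on $\operatorname{Re}z>0$ that are bounded by $C(1+|z|)^m$ for some $C,m$.

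Put $F(z)=\int_0^Te^{-zs}R(T-s)\,ds$ and $b_{ij}(s)=w_j^{(i)}(T)-w^{(i)}_j(T-s)$. The mild solution of (1.1) gives

$$h^{(i)}=e^{-TL}u_0+F(L)f+\sum_j\hat b_{ij}(L)g_j.\tag{2.3}$$

Let $Q$ be an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. Then $\beta=Qb$ is a matrix of independent Brownian motions, and

$$Qh=W(L)g,\qquad W=\hat\beta.\tag{2.4}$$

### 2.2 Typical paths

Let $n=r+2$, so that $W$ has size $(r+1)\times r$. Put $\sigma(z)^2=\int_0^T|e^{-zs}|^2ds$ and $Z=W/\sigma$, and let $Z^\dagger$ be the pseudoinverse. For $r=1$ and $\tau\in2^{\mathbb N}$, put $V(t)=\tau W(\tau^2t)$.

**Definition 2.1.** The paths $b$ and $\beta=Qb$ are *typical* if the following hold.

- **(T1)** The path $\beta$ is Hölder continuous of every order below $1/2$. Along the dyadic partitions, its entries have the quadratic covariations of independent Brownian motions on every $[0,t]$.
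- **(T2)** The matrix $W(z)$ has rank $r$ for every $z\in\mathbb C$.
- **(T3)** With $\rho_k=e^{k^3}$, for all large $k$,
$$\int_0^{2\pi}\big(\log^+\|Z\|+\log^+\|Z^\dagger\|\big)(\rho_ke^{i\theta})\,d\theta\le k^2 .$$
- **(T4)** If $r=1$, then for every $\epsilon>0$, compact $J\subset(0,\infty)$ and rational $t>0$, we have $\inf_J|V|\ge\tau^{-\epsilon}$ and $|\det(V(t),V'(t))|\ge\tau^{-\epsilon}$ for all large $\tau$.

By (T1) and (2.1), $|W(z)|\le C_\epsilon|z|^{-1/2+\epsilon}$ for $|z|\geq1$ and $|\arg z|\le\pi/3$. Cauchy's estimates therefore give

$$\sup_J|V^{(k)}|=O(\tau^\epsilon)\qquad\text{for all }k\ge0,\ \epsilon>0.\tag{2.5}$$

**Lemma 2.1.** Almost every path is typical.

*Proof.* See Appendix A.1. ∎

**Definition 2.2.** The observations *determine* a quantity if, whenever the true path is typical, every alternative choice of admissible parameters and typical path that produces the same data gives the same value of that quantity.

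Alternatives are marked by a tilde. Their paths need not be the true ones. Assumptions 2–4 below are imposed only on the true parameters.

## 3 The stochastic inverse problem

### 3.1 Uniqueness of the noise profile

**Assumption 2 (Müntz condition).** If $\phi\in\mathcal H^r$ is a row and $\phi(L)g=0$, then $\phi=0$.

For $r=1$, Blaschke's theorem on the zeros of bounded holomorphic functions shows that this is equivalent to

$$\sum_{\mu:\,P_\mu g\ne0}\mu^{-1}=\infty.\tag{3.1}$$

**Theorem 3.1.** Let $A$ be known and let $g$ satisfy Assumption 2. Then $r+2$ observations determine $g$ among all elements of $L^2(D)^r$, up to an orthogonal matrix. No knowledge of $f$, $R$ or $u_0$ is needed.

*Proof.* By (2.4), equality of the data gives

$$W(\mu)P_\mu g=\tilde W(\mu)P_\mu\tilde g,\qquad\mu\in\operatorname{sp}L.\tag{3.2}$$

Step 1: The cross relation. Let $\eta(z)$ be the row of signed maximal minors of $\tilde W(z)$. By (T2), $\eta(z)\ne0$, and its kernel is the range of $\tilde W(z)$. Multiplying (3.2) by $\eta(\mu)$ gives $(\eta W)(L)g=0$. Since $\eta W\in\mathcal H^r$ is entire, it vanishes on $\mathbb C$. Hence $W=\tilde WM$ for a unique $r\times r$ matrix function $M$. By (T2) and Cramer's rule, $M$ is entire.

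Step 2: $M$ is constant. The factor $\sigma$ cancels, so $\|M\|\le\|\tilde Z^\dagger\|\,\|Z\|$. Subharmonicity and (T3) give

$$\log\|M(z)\|\le\frac3{2\pi}\int_0^{2\pi}\log^+\|M(\rho_ke^{i\theta})\|\,d\theta\le k^2,\qquad|z|\le\rho_k/2 .$$

Thus $\|M'(z)\|\le4e^{k^2-k^3}$ for $|z|\le\rho_k/4$, and $M$ is constant. It is real because $W(0)$ and $\tilde W(0)$ are real.

Step 3: $M$ is orthogonal. Injectivity of (2.1) gives $\beta=\tilde\beta M$. The quadratic covariations of the first row give $M^{\mathsf T}M=I$. Finally, (3.2) and (T2) give $\tilde g=Mg$. ∎

### 3.2 Uniqueness of the source term

Some restriction on $f$ is necessary, since $f$ and $f+g_1$ produce equivalent laws by Girsanov's theorem. We call a class $\mathcal F\subset L^2(D)$ *localized* if any two of its members agree on some nonempty open set. Examples are the functions with compact support in $D$, and the functions vanishing on a given ball.

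**Assumption 3 (unique continuation).** If $v\in L^2(D)$ vanishes on a nonempty open set and $F(L)v=\phi(L)g$ for some $\phi\in\mathcal H^r$, then $v=0$.

**Theorem 3.2.** Let $A,R,u_0$ be known, let $f$ range over a localized class, and let $g$ satisfy Assumption 3.

1. If $g$ is known, one observation determines $f$. Here all continuous paths may be allowed.
2. If $g$ is unknown and also satisfies Assumption 2, then $r+2$ observations determine $f$. They determine $(g,b)$ up to the change $(Og,bO^{\mathsf T})$ with $O$ orthogonal.

*Proof.* In both cases $\tilde g=Og$, either with $O=I$ or by Theorem 3.1. Let $\phi$ be the transform of any row of $\tilde bO-b$. By (2.3), $F(L)(f-\tilde f)=\phi(L)g$, so $f=\tilde f$. Under Assumption 2 it follows that $\phi=0$. ∎

It remains to verify the assumptions. Call $v\in C^\infty(D)$ *$A$-analytic* if, for every compact $K\subset D$,

$$\|A^kv\|_{L^2(K)}\le C_K^{k+1}(2k)!,\qquad k\ge0 .$$

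If the coefficients of $A$ are real analytic, every real analytic function is $A$-analytic. No boundary condition is required.

**Lemma 3.1.** Let each $g_j$ be $A$-analytic. If $v\in L^2(D)$ and $F(L)v=\phi(L)g$ with $\phi\in\mathcal H^r$, then $v$ is $A$-analytic. An $A$-analytic function that vanishes on a nonempty open set vanishes in $D$. In particular, Assumption 3 holds.

*Proof.* Step 1: A resolvent formula. Let $z=t+iy$ with $t>0$. Since $\int_0^Tse^{-ts}ds\le t^{-1}\int_0^Te^{-ts}ds$,

$$|F(z)-F(t)|\le\frac{\|R\|_\infty|y|}{c_R\,t}F(t).$$

Hence $|F(z)|\ge F(t)/2\ge C^{-1}(1+t)^{-1}$ in the sector $|y|\le c_Rt/(2\|R\|_\infty)$. Let $\Gamma$ be the boundary of this sector. For large $N$,

$$(1+L)^{-N}v=\frac1{2\pi i}\sum_j\int_\Gamma\frac{\phi_j(z)}{F(z)(1+z)^N}\,(z-L)^{-1}g_j\,dz,$$

and the scalar factors are integrable. It therefore suffices to show that $u_z=(z-L)^{-1}g_j$ is $A$-analytic uniformly in $z\in\Gamma$. These functions are bounded in $L^2(D)$ and smooth in $D$.

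Step 2: An interior estimate. Let $(z+A)U=G$ with $U$ smooth, and let $B_s\subset B_{s+\eta}\Subset D$ be concentric balls. Take a cutoff $\chi$ between them with $|\nabla\chi|\le C/\eta$. Put

$$m=\|\chi^2U\|,\qquad E=\int\chi^4\big(a\nabla U\cdot\nabla\bar U+c|U|^2\big).$$

On $\Gamma$ we have $|z|m^2+E\le C|zm^2-E|$. Testing the equation with $\chi^4\bar U$ gives

$$|z|m^2+E\le Cm\|G\|_{L^2(B_{s+\eta})}+C\eta^{-1}E^{1/2}\|\chi U\| .$$

Absorb $E$, and use $\|\chi U\|^2\le m\|U\|_{L^2(B_{s+\eta})}$ and $AU=G-zU$. This yields

$$\|AU\|_{L^2(B_s)}\le C\|G\|_{L^2(B_{s+\eta})}+C\eta^{-2}\|U\|_{L^2(B_{s+\eta})}.$$

Apply this with $U=A^lu_z$ and $G=A^lg_j$ for $l=k-1,\dots,0$, on nested balls with $\eta=\eta_0/k$. Since $(2l)!\le(2k)^{2l}$, we obtain $\|A^ku_z\|_{L^2(B_s)}\le C^{k+1}k^{2k}$, which is the required bound.

Step 3: Continuation. We add a variable, as in [14]. If $v$ is $A$-analytic and $D'\Subset D$ is open and connected, the series $\sum_ky^{2k}(-A)^kv/(2k)!$ converges in $L^2(D')$ for small $|y|$. Its sum solves the elliptic equation $(\partial_y^2+A)U=0$. By Aronszajn's theorem ([15]), a solution on a connected open set that vanishes on an open subset is zero. Exhausting $D$ proves the claim. ∎

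**Lemma 3.2.** Under (1.3), Assumptions 2 and 3 hold together on a dense $G_\delta$ subset of $L^2(D)^r$.

*Proof.* Enumerate the balls in $D$ with rational centre and radius. Let $E_m$ be the set of $g$ for which $F(L)v=\phi(L)g$ has a solution $(v,\phi)$ such that $v$ vanishes on one of the first $m$ balls and

$$\|v\|\le m,\qquad|\phi(z)|\le m(1+|z|)^m,\qquad\max_{|z-2|\le1}|\phi|\ge1/m .$$

Each $E_m$ is closed, by Montel's theorem and weak compactness. Both assumptions hold exactly when $g\notin\bigcup_mE_m$.

For density, split the eigenvalues above $\Lambda$ into $r$ disjoint sets $S_j$ with divergent reciprocal sums. Choose unit eigenfunctions $\varphi_\mu$, and replace the part of $g_j$ above $\Lambda$ by $\sum_{\mu\in S_j}e^{-\mu}\varphi_\mu$. The new profile is $A$-analytic, and it satisfies Assumption 2 by Blaschke's theorem. It tends to $g$ as $\Lambda\to\infty$. ∎

### 3.3 Uniqueness of the operator

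Let $r=1$. For $(x_0,\xi)\in D\times(\mathbb R^d\setminus\{0\})$ and $\chi\in C_c^\infty(B_1)$, where $B_1$ is the unit ball, define

$$\psi[\chi](x)=\tau^{d/4}\chi\big(\tau^{1/2}(x-x_0)\big)e^{i\tau\xi\cdot x},\qquad N_m=\sup_{\|\chi\|_{C^m}\le1}|(g,\psi[\chi])| .$$

**Assumption 4 (roughness).** There are an integer $m$, a finite set $\mathcal B\subset C_c^\infty(B_1)$ and an infinite set $\mathcal T\subset2^{\mathbb N}$ such that, on each compact set of $(x_0,\xi)$ and for all large $\tau\in\mathcal T$,

$$\max_{\chi\in\mathcal B}|(g,\psi[\chi])|>\tau^{-1/4}N_m+\tau^{-m}.\tag{3.3}$$

A Matérn field is the centred Gaussian field with $\mathbb E|(g,\psi)|^2=\|\psi\|^2_{H^{-\alpha}(\mathbb R^d)}$, where $\alpha>d/2$.

**Lemma 3.3.** Assumption 4 holds for almost every Matérn field, and for a residual set of $g\in L^2(D)$.

*Proof.* See Appendix A.2. ∎

**Theorem 3.3.** Let $r=1$, and let $(A,g)$ satisfy Assumptions 2 and 4. Then three observations determine $A$ and $\pm g$, among all operators admitted in (1.1) and all profiles in $L^2(D)$. No knowledge of $f$, $R$ or $u_0$ is needed.

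*Proof.* Put $\mathcal L=\tau^{-2}L$ and $\tilde{\mathcal L}=\tau^{-2}\tilde L$. Equality of the data gives $V_i(\mathcal L)g=\tilde V_i(\tilde{\mathcal L})\tilde g$ for $i=1,2$. The two functions of $\tilde{\mathcal L}$ commute, so we can eliminate $\tilde g$. Taking adjoints, we get

$$(g,\mathcal K\psi)=0\quad\text{for all }\psi,\qquad\mathcal K=V_1(\mathcal L)\tilde V_2(\tilde{\mathcal L})-V_2(\mathcal L)\tilde V_1(\tilde{\mathcal L}).\tag{3.4}$$

Write $X\lesssim Y$ if $|X|\le C_\epsilon\tau^\epsilon Y$ for every $\epsilon>0$ and large $\tau\in\mathcal T$, locally uniformly in $(x_0,\xi)$ or in $t>0$. Say that a family $e$ of functions has *order* $a$ if, for every $N$, it can be written as $\psi[\chi_1]+e_1$ with $\|e_1\|\lesssim\tau^{-N}$ and $\|\chi_1\|_{C^k}\lesssim\tau^{-a}$ for all $k$. For a scalar $\zeta$ independent of $\chi$, (3.3) and (3.4) give

$$\mathcal K\psi[\chi]-\zeta\psi[\chi]\text{ has order }a\text{ for all }\chi\in\mathcal B\quad\Longrightarrow\quad\zeta\lesssim\tau^{-a+1/4}.\tag{3.5}$$

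We also use two elementary facts. First, if $E\lesssim\tau^{-a}$ on an interval and all derivatives of $E$ are $\lesssim1$ there, then all derivatives are $\lesssim\tau^{-a}$. This follows from $\|E\|_{C^k}\le C\|E\|_{C^0}^{1-k/l}\|E\|_{C^l}^{k/l}$ with $l$ large. Second, for vectors in $\mathbb R^2$,

$$\det(v_0,v_1)\,v=\det(v_0,v)\,v_1-\det(v_1,v)\,v_0.\tag{3.6}$$

Step 1: Functions of $\mathcal L$ on wave packets. Let $p=\sum a_{ij}(x_0)\xi_i\xi_j$. Direct differentiation gives

$$(\mathcal L-p)\psi[\chi]=\tau^{-1/2}\psi[\mathcal D\chi],$$

where $\mathcal D$ is a second order operator in $y=\tau^{1/2}(x-x_0)$ whose coefficients are bounded in $C^\infty(B_1)$.

Let $\Phi$ be $O(\tau^2)$ on the spectrum, and suppose $\Phi^{(k)}\lesssim\tau^{-a}$ for all $k\geq0$, where $a\ge0$. On the spectrum, its Taylor remainder of order $l$ at $p$ is at most $C\tau^2|t-p|^l$. The spectral theorem gives

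$$\Phi(\mathcal L)\psi[\chi]=\sum_{k<l}\frac{\Phi^{(k)}(p)}{k!}\tau^{-k/2}\psi[\mathcal D^k\chi]+O_{L^2}\big(\tau^{2-l/2}\|\chi\|_{C^{2l}}\big).\tag{3.7}$$

Thus $\Phi(\mathcal L)$ preserves orders, and $\Phi(\mathcal L)\psi[\chi]-\Phi(p)\psi[\chi]$ has order $a+\frac12$. By (2.2) and (2.5), this applies to $V_i(\mathcal L)$ and $\tilde V_i(\tilde{\mathcal L})$ with $a=0$.

Step 2: The principal parts are proportional. Step 1 and (3.5) give

$$\det\big(V(p),\tilde V(\tilde p)\big)\lesssim\tau^{-1/4}.$$

Suppose that $p/\tilde p$ is not constant in $(x_0,\xi)$. By homogeneity and connectedness, $p$ then takes all values in an interval $J$ on a compact subset of $\{\tilde p=1\}$. Hence $\det(V(t),\tilde V(1))\lesssim\tau^{-1/4}$ on $J$, and the same bound holds for its derivative. By (3.6),

$$\det\big(V(t),V'(t)\big)\,|\tilde V(1)|\lesssim\tau^{-1/4},\qquad t\in J,$$

which contradicts (T4). Therefore $\tilde L=\kappa(L+q)$, with a constant $\kappa>0$ and a smooth function $q$.

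Step 3: $q$ is constant. Put $U(t)=\tilde V(\kappa t)$, so that $\tilde V(\tilde{\mathcal L})=U(\mathcal L+\tau^{-2}q)$. Fix $x_0$ and put $q_0=q(x_0)$. Formula (3.7) holds for $\mathcal L+\tau^{-2}q$ and $\mathcal L+\tau^{-2}q_0$, with $\mathcal D$ replaced respectively by

$$\mathcal D+\tau^{-3/2}q(x_0+\tau^{-1/2}y)\qquad\text{and}\qquad\mathcal D+\tau^{-3/2}q_0 .$$

These operators differ by $O(\tau^{-2})$ in $C^\infty(B_1)$, and the terms with $k=0$ in the two expansions agree. It follows that $\mathcal K\psi[\chi]-E(\mathcal L)\psi[\chi]$ has order $\frac52$, where

$$E(t)=\det\big(V(t),U(t+\tau^{-2}q_0)\big).$$

Suppose $E\lesssim\tau^{-a}$ with $0\le a\le2$. All derivatives of $E$ then satisfy the same bound, so $\mathcal K\psi[\chi]-E(p)\psi[\chi]$ has order $a+\frac12$. As $\xi$ varies, $p$ covers $(0,\infty)$, and (3.5) gives $E\lesssim\tau^{-a-1/4}$. Starting from $a=0$, nine iterations yield $E\lesssim\tau^{-9/4}$.

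Repeating this at another point $x_1$, with $q_1=q(x_1)$, we have

$$\det\big(V(1-\tau^{-2}q_l),U(1)\big)\lesssim\tau^{-9/4},\qquad l=0,1 .$$

By (3.6) and (T4), the same bound holds for

$$\det\big(V(1-\tau^{-2}q_0),V(1-\tau^{-2}q_1)\big)=\tau^{-2}(q_0-q_1)\det\big(V(1),V'(1)\big)+O(\tau^{-3}).$$

Now (T4) forces $q_0=q_1$.

Step 4: $\kappa=1$ and $q=0$. Put $W^*(z)=\tilde W(\kappa(z+q))$. Then $W(L)g=W^*(L)\tilde g$. As in Step 1 of Theorem 3.1, $W=MW^*$ with $M$ entire, and $M$ has no zeros by (T2). The functions $W_1$ and $W_1^*$ have order at most one and the same zeros. Hadamard's theorem gives $M(z)=Ce^{-az}$, and $C,a$ are real.

These two functions are Laplace transforms of distributions with supports $[0,T]$ and $[0,\kappa T]$, because a typical path is constant on no interval. Hence $[0,T]=a+[0,\kappa T]$, so $a=0$ and $\kappa=1$. It follows that $d\beta_1=Ce^{-qs}d\tilde\beta_1$. The quadratic variations give $t=C^2\int_0^te^{-2qs}ds$ for all $t\le T$, so $q=0$. Thus $\tilde L=L$, and Theorem 3.1 completes the proof. ∎

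We can now answer Q1.

**Theorem 3.4.** Let $r=1$, and let the true operator $A$ satisfy (1.3).

1. Let $R$ and $u_0$ be known, and let $f$ range over a localized class. For every $g$ in a residual subset of $L^2(D)$, depending on $A$ and $R$, three observations determine $(a_{ij})$, $c$ and $f$. They determine $g$ and the three Brownian paths up to one common sign.
2. For almost every Matérn field $g$, three observations determine $(a_{ij})$, $c$ and $\pm g$.

*Proof.* Intersect the residual sets of Lemmas 3.2 and 3.3, and apply Theorem 3.3 followed by Theorem 3.2. For a Matérn field, almost surely $P_\mu g\ne0$ for every $\mu$. Thus (3.1) holds, and Lemma 3.3 and Theorem 3.3 apply. ∎

**Remark 3.1.** On a Borel class of parameters to which these theorems apply, each determined quantity is a Borel function of the data. Indeed, the data arising from complementary Borel sets of its values form disjoint analytic sets, and Lusin's theorem separates such sets by a Borel set ([16]). Consequently, for any prior carried by the class, the posterior of that quantity is almost surely a point mass.

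## 4 The number of observations

We first show that the number $r+2$ in Theorem 3.1 cannot be lowered, even locally in $g$.

**Theorem 4.1.** Let $A,R,u_0$ be known, let $g$ satisfy Assumption 2, and let $\epsilon>0$. Consider all pairs $(f',g')$ such that $f'\in L^2(D)$, $\|g'-g\|<\epsilon$, and $g'$ satisfies Assumption 2. No measurable function of $r+1$ observations equals $\sum_jg_j'\otimes g_j'$ almost surely for every such pair.

*Proof.* Step 1: A family of parameters. For a real $r\times r$ matrix $B$ and a row $\zeta\in\mathbb R^r$, put

$$g_B=g-BL^{-1}g,\qquad v=e^{-TL}L^{-1}g,\qquad f_\zeta=\zeta F(L)^{-1}v .$$

If $\phi(L)g_B=0$, then Assumption 2 gives $\phi(z)(z-B)=0$, so $g_B$ also satisfies Assumption 2. Similarly, $g_{B'}=Og_B$ implies $z-B'=O(z-B)$, and hence $B'=B$. Fix $\eta>0$ such that $\|g_B-g\|<\epsilon$ for $\|B\|<2\eta$. An estimator as in the statement would recover $B$ in this ball.

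Step 2: A change of path. Let $b$ be the $(r+1)\times r$ Brownian matrix, and put $y(s)=b(s)-\int_0^sb(t)B\,dt$. By Girsanov's theorem, the law of $y$ is equivalent to Wiener measure. Moreover,

$$\hat b(z)(z-B)=z\hat y(z)-e^{-zT}b(T)B,\qquad b(T)=\int_0^Tdy(s)\,e^{(T-s)B}.$$

With $\mathbf 1$ the column of ones, (2.3) becomes

$$h=\mathbf 1e^{-TL}u_0+\hat y(L)g+\big(\mathbf 1\zeta-b(T)B\big)v .$$

Thus $h$ is a fixed function of $(y,\zeta',\Psi_y(B))$, where

$$\zeta'=\zeta-\tfrac1{r+1}\mathbf 1^{\mathsf T}b(T)B,\qquad\Psi_y(B)=Q\int_0^Tdy(s)\,e^{(T-s)B}B\in\mathbb R^{r\times r}.$$

Give $\zeta$ an independent standard Gaussian law. For each $B$, the law of $(y,\zeta')$ is equivalent to the product of Wiener and Lebesgue measures. If the estimator existed, Fubini's theorem would show that, for Wiener-almost every $y$, the map $\Psi_y$ is injective on a subset of full measure of $\{\|B\|<2\eta\}$.

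Step 3: Failure of injectivity. The functions $1$, $e^{(T-s)\eta}$ and $(T-s)e^{(T-s)\eta}$ are linearly independent. Hence there is a smooth path $\omega$ for which $\theta(t)=t\int_0^Te^{(T-s)t}d\omega(s)$ has simple zeros at $0$ and $\eta$. For $y_0=\omega Q^{\mathsf T}$ we have $\Psi_{y_0}(B)=\theta(B)$. This map vanishes at $0$ and $\eta I$, and its derivative is invertible at both points.

Integration by parts shows that $y\mapsto\Psi_y$ is continuous from the uniform norm to $C^1_{\rm loc}$. So for all $y$ near $y_0$, the map $\Psi_y$ sends two disjoint open subsets of the ball diffeomorphically onto the same neighbourhood of $0$. It is then injective on no set of full measure. Neighbourhoods of $y_0$ have positive Wiener measure, which is a contradiction. ∎

**Theorem 4.2.** Suppose that the sum in (3.1) converges, as it always does for $d=1$, and let $P_\nu g\ne0$. For every $t>0$ and every row $\zeta\in\mathbb R^r$, the parameters

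$$(f,g)\qquad\text{and}\qquad(f+\zeta P_\nu g,\ g+tP_\nu g)$$

give equivalent laws to any finite number of observations. In particular, no finite number of observations determines $g$ up to an orthogonal matrix.

*Proof.* Schwartz's theorem ([17]) states that if distinct positive numbers $\mu$ satisfy $\sum\mu^{-1}<\infty$, then no $e^{-\mu s}$ lies in the closed span of the others in $L^2(0,T)$. Condition, in one observation, on all $\hat b_j(\mu)$ with $\mu\ne\nu$ and $P_\mu g\ne0$. The vector $(\hat b_j(\nu))_j$ then has a nondegenerate Gaussian law.

In (2.3), the change of parameters amounts to replacing this vector by $((1+t)\hat b_j(\nu)+F(\nu)\zeta_j)_j$. The conditional law of the new vector is again a nondegenerate Gaussian. The joint laws are therefore equivalent, and so are their images and finite products. ∎

## 5 Regularization and error estimation

Let $r=1$ and let $A$ be known. We now observe $h^{(i),\delta}$ with $\|h^{(i),\delta}-h^{(i)}\|\le\delta$. The errors are otherwise arbitrary. Put $\ell=\log(1/\delta)$.

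**Assumption 5.** The set $S\subset\operatorname{sp}L$ has mutual distances at least $1$, and for every $\epsilon>0$,

$$\sum_{\mu\in S\cap[t,t^{1+\epsilon}]}\mu^{-1}\to\infty\qquad(t\to\infty).$$

For $s,K>0$, let $\mathcal G$ be the class of $g$ with $\|L^sg\|\le K$ and $\|P_\mu g\|\ge K^{-1}e^{-K\mu}$ for all $\mu\in S$.

**Theorem 5.1.** Let Assumption 5 hold.

1. For every $\gamma<\min(s,\frac12)$ there is an estimator $g^\delta$, based on three observations, with the following property. On an event whose probability tends to one as $\delta\to0$, for all $f$, all $g\in\mathcal G$ and all admissible errors,
$$\min_\pm\|g^\delta\pm g\|\le\ell^{-\gamma}.$$
2. If $K$ is large enough, there is $c_0>0$ such that the following holds for each $n$ and all small $\delta$. Every estimator based on $n$ observations has error at least $c_0(n\ell)^{-1/2}$, with probability at least $1/4$, for some $g\in\mathcal G$ and some admissible errors.

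*Proof.* For the first claim we may assume $s\le\frac12$, after enlarging $K$. Fix a small $\epsilon>0$ and put

$$\Lambda=\ell^{1-\epsilon},\quad\rho=\ell^{1-2\epsilon},\quad k=\lfloor\ell^{1-3\epsilon}\rfloor,\quad B=\ell^\epsilon,\quad H=e^{2T\rho}.$$

Let $z_j=2\pi ij/T$ and $Y_j=|W(z_j)|^2/(2T)$. All estimates below are for small $\delta$.

Step 1: The estimator. Let $\mathcal P$ be the set of paths $\beta$ such that

- (a) $\|\beta\|_\infty\le B$;
- (b) $\int_0^{2\pi}(|Z|^3+|Z|^{-3/2})(\rho e^{i\theta})\,d\theta\le B$;
- (c) $\max_{l\le k}\big|\sum_{j=1}^l(Y_j-1)\big|\le B\sqrt k$;
- (d) $|W|\ge H^{-6}$ on $|z|\le\rho$.

We claim that $\mathbb P(\beta\in\mathcal P)\to1$. Condition (a) is clear. Either $\operatorname{Re}Z$ or $\operatorname{Im}Z$ has two independent components of variance at least $\frac12$, so (b) follows from Markov's inequality. The $Y_j$ are independent and identically distributed with mean one, so (c) follows from Kolmogorov's inequality.

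For (d), note that (a) implies $|W|,|W'|\le H$ on the disc. At a real point, $\mathbb P(|W|\le3H^{-2})\le C\rho H^{-4}$. A net of mesh $H^{-3}$ then gives $|W|\ge H^{-2}$ for $|\operatorname{Im}z|\le H^{-3}$, except with probability $C\rho^2/H$. At $z=x+iy$, the covariance matrix of $(\operatorname{Re}W_i,\operatorname{Im}W_i)$ has determinant

$$\frac12\int_0^T\!\!\int_0^Te^{-2x(t+t')}\sin^2\big(y(t-t')\big)\,dt\,dt'\ge C^{-1}y^2\rho^{-4},$$

as one sees by restricting to $t,t'\le1/\rho$. Thus $\mathbb P(|W(z)|\le2H^{-6})\le C\rho^4H^{-18}$ for $|y|\ge H^{-3}$. A net of mesh $H^{-7}$ has $O(\rho^2H^{14})$ points, which proves the claim.

Choose the first pair $(\tilde\beta,\tilde g)$ in a fixed countable dense subset of $\mathcal P\times\{\|L^s\tilde g\|\le K\}$ for which $\|\tilde W(L)\tilde g-Qh^\delta\|<2\delta$. Put $g^\delta=\tilde g$, or $g^\delta=0$ if there is no such pair. When $\beta\in\mathcal P$ a pair exists, and

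$$\|W(L)g-\tilde W(L)\tilde g\|\le4\delta.\tag{5.1}$$

Step 2: The cross relation holds approximately. Put $E=\det(W,\tilde W)$ and $S'=S\cap[\rho,\Lambda]$. By (5.1), $|E|\le4BK\delta e^{K\Lambda}$ on $S'$. On the half-plane $\operatorname{Re}z>-2\rho$, the function $G=E/(z+3\rho)^2$ is bounded by $H^3$. Define the Blaschke factors and the interpolant

$$\pi_\mu(z)=\frac{z-\mu}{z+\mu+4\rho},\qquad I(z)=\sum_{\mu\in S'}G(\mu)\prod_{\nu\in S'\setminus\{\mu\}}\frac{\pi_\nu(z)}{\pi_\nu(\mu)} .$$

There are at most $\Lambda$ nodes, and $|\pi_\nu(\mu)|\ge1/(6\Lambda)$. Hence $|I|\le\delta e^{C\Lambda\log\Lambda}\le\delta^{1/2}$ on the half-plane. Since $G-I$ vanishes on $S'$, we have $|G-I|\le2H^3\prod_{S'}|\pi_\mu|$. For $|z|\le\rho$, direct computation gives $|\pi_\mu|^2\le1-\rho/(9\mu)$. Assumption 5 and $\rho=o(\ell)$ now yield

$$|E|\le H^{-21}\qquad\text{on }|z|\le\rho .$$

Step 3: The shape of $g$. Put $M_0=\overline W\cdot\tilde W/|W|^2$. On the disc,

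$$|\tilde W-M_0W|=\frac{|E|}{|W|}\le H^{-15},\qquad|\bar\partial M_0|=\frac{|\overline{W'}\cdot(\tilde W-M_0W)|}{|W|^2}\le H^{-2}.$$

Let $M$ be the Cauchy integral of $M_0$ over $|z|=\rho$. The Cauchy–Pompeiu formula gives $|M-M_0|\le H^{-1}$, and $M(0)$ is real by symmetry. Since $|M_0|\le|\tilde Z|/|Z|$, condition (b) and Hölder's inequality give

$$|M^{(m)}|\le C_mB\rho^{-m}\qquad\text{on }|z|\le\rho/2.\tag{5.2}$$

Multiply the $P_\mu$ component of (5.1) by $W(\mu)^{\mathsf T}/|W(\mu)|^2$. This shows that the part of $g-M_0(L)\tilde g$ with $\mu\le\rho/2$ has norm at most $4\delta H^6$. In that range, $|M(\mu)-M(0)|\le CB(\mu/\rho)^s$. The remaining parts of $g$ and $\tilde g$ have norm $O(\rho^{-s})$. Therefore

$$\|g-M(0)\tilde g\|\le CB\rho^{-s}.\tag{5.3}$$

Step 4: The amplitude of $g$. Summation by parts and (c) give, for $\Phi\in C^1[0,1]$,

$$\Big|\frac1k\sum_{j=1}^k\Phi(j/k)Y_j-\int_0^1\Phi\Big|\le CBk^{-1/2}\|\Phi\|_{C^1}.\tag{5.4}$$

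The same holds for $\tilde Y_j$. Put $\Phi_0(t)=|M(2\pi ikt/T)|^2$. Step 3 and (2.2) give $\tilde Y_j=\Phi_0(j/k)Y_j+O(H^{-1/2})$, and (5.2) gives $|\Phi_0^{(m)}|\le C_mB^2\ell^{-m\epsilon}$.

Fix an integer $m\ge1/\epsilon$ and a polynomial $\varpi$ with $\int_0^1\varpi=1$ and $\int_0^1t^l\varpi=0$ for $1\le l<m$. Apply (5.4) to $\tilde Y$ with $\Phi=\varpi$, and to $Y$ with $\Phi=\varpi\Phi_0$. Taylor's formula gives $|M(0)^2-1|\le CB^3k^{-1/2}$. Together with (5.3), this proves the first claim when $\epsilon$ is small.

Step 5: The lower bound. Take $f=0$ and $g=\sum_{\mu\in S}e^{-\mu}\varphi_\mu$, with unit eigenfunctions $\varphi_\mu$. For large $K$, we have $tg\in\mathcal G$ whenever $1\le t\le2$. Let $\Pi$ be the orthogonal projection of $L^2(0,T)$ onto the polynomials of degree below $N=\lceil C\ell\rceil$. Then

$$\|(1-\Pi)e^{-\mu\,\cdot}\|\le\sqrt T\min\big(1,(\mu T)^N/N!\big).$$

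Replace each kernel $e^{-\mu\,\cdot}$ in the stochastic integrals of (2.3) by its projection. Splitting the sum at $\mu=4\ell$ shows that, for large $C$, each observation changes by $O(\delta^2)$ in root mean square. This change is an admissible error except with probability $O(n\delta^2)$.

The modified data are a fixed function of $nN$ independent $\mathcal N(0,t^2)$ variables. By Pinsker's inequality, their laws for $t=1$ and $t=1+c_1(n\ell)^{-1/2}$ are within $1/4$ in total variation when $c_1$ is small. The two-point testing bound gives the second claim. ∎

## 6 Examples

**Example 6.1.** In the second experiment of [10], $D=(0,\pi)$, $A=\partial_x^2$ and $g=1/2$. The source is continuous, piecewise linear and zero at both endpoints. If $g$ is known, one exact observation determines $f$ in this class, with no bound on the number of pieces. Indeed, the difference of two candidates is smooth by Lemma 3.1, so it is affine and hence zero. If $g$ is unknown, Theorem 4.2 shows that no finite number of observations determines $\pm g$.

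**Example 6.2.** Take the same profile $g=1/2$ on $D=(0,\pi)^2$, with $A=\Delta$ and with $R,u_0$ known. It excites $S=\{j^2+k^2:\ j,k\text{ odd}\}$, and $\|P_\mu g\|\ge C^{-1}\mu^{-1}$ on $S$. This set consists of the doubles of the odd sums of two squares. By Landau's theorem on sums of two squares, its counting function is asymptotic to a multiple of $t/\sqrt{\log t}$. Hence (3.1) and Assumption 5 hold, and Assumption 3 holds by Lemma 3.1.

Three exact observations therefore determine $\pm g$ and any compactly supported $f$. With errors $\delta$, Theorem 5.1 applies for every $\gamma<1/4$.

## 7 Conclusions

A finite number of Brownian motions produces terminal data with a rigid analytic structure. This structure answers the three questions.

- **Exact recovery (Q1):** For $r=1$, under (1.3) and for generic $g$, three observations determine the operator and $\pm g$. Given $R$ and $u_0$, they also determine a localized source.
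- **Number of observations (Q2):** For known $A$ and unrestricted $f$, exactly $r+2$ observations are needed to recover every noise covariance satisfying the Müntz condition. In one dimension no finite number suffices.
- **Error estimation (Q3):** On the classes of Section 5 with $s\ge\frac12$ and $K$ large, the optimal error for $g$ from three observations is $(\log\frac1\delta)^{-1/2+o(1)}$.

We have not proved error estimates for $f$ or $A$, and the recovery of $A$ is restricted to $r=1$ and rough profiles. We also do not know whether localizing $f$ can save one observation.

## A Appendix

### A.1 Proof of Lemma 2.1

Property (T1) is classical.

For (T2), we show by induction on $k$ that the upper left $(k+1)\times k$ block of $W$ has rank $k$ everywhere, almost surely. The case $k=0$ is empty. By the induction hypothesis, the upper left $k\times k$ block has rank at least $k-1$ everywhere. Its determinant is almost surely nonzero at $z=0$, so it has countably many zeros. At each zero $z_0$ its kernel is a line $\mathbb Cv$. Conditionally on the block, $\sum_{j\le k}W_{k+1,j}(z_0)v_j$ is a centred Gaussian variable with second absolute moment $\sigma(z_0)^2|v|^2>0$. It is almost surely nonzero, which completes the induction.

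For (T3), the entries of $Z(z)$ are independent complex Gaussians $\zeta$ with $\mathbb E|\zeta|^2=1$. The real or the imaginary part has variance at least $\frac12$, so $\mathbb E\log^+(1/|\zeta-a|)\le C$ uniformly in $a$ and $z$. The leading principal minors satisfy $\Delta_k=\Delta_{k-1}(Z_{kk}-a_k)$ with $a_k$ independent of $Z_{kk}$. Hence $\mathbb E\log^+(1/|\Delta_r|)\le C$. Since $\|Z^\dagger\|\le\|Z\|^{r-1}/|\Delta_r|$, the integral in (T3) has bounded expectation. Markov's inequality and the Borel–Cantelli lemma give (T3).

For (T4), Brownian scaling shows that the covariance of $(V_i(t),V_i'(t))$ converges, locally uniformly in $t$, to the Gram matrix of $e^{-ts}$ and $-se^{-ts}$ in $L^2(0,\infty)$. This matrix is positive definite, and the two components are independent. Therefore

$$\mathbb P\big(|V(t)|\le2\tau^{-\epsilon}\big)\le C\tau^{-2\epsilon},\qquad\mathbb P\big(|\det(V(t),V'(t))|\le\tau^{-\epsilon}\big)\le C\tau^{-\epsilon/2}.$$

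Apply the first bound on a net of $J$ with mesh $\tau^{-3\epsilon/2}$, and use (2.5) between the points of the net. The failure probabilities are summable over $\tau\in2^{\mathbb N}$, and countably many choices of $\epsilon,J,t$ suffice. ∎

### A.2 Proof of Lemma 3.3

Let $g$ be a Matérn field, and fix a compact set of $(x_0,\xi)$. With $\mathscr F$ the unitary Fourier transform,

$$\mathbb E|(g,\psi[\chi])|^2=\int\big(1+|\tau\xi+\tau^{1/2}\eta|^2\big)^{-\alpha}|\mathscr F\chi(\eta)|^2d\eta\le C\tau^{-2\alpha}\|\chi\|^2_{H^{2\alpha}}.$$

The inequality follows by splitting the integral at $|\eta|=\tau^{1/2}|\xi|/2$.

Fix $m>2\alpha+d$ and a cutoff $\chi_0\in C_c^\infty((-\pi,\pi)^d)$ equal to one on $B_1$. Expanding $\chi$ in a Fourier series gives

$$N_m\le C\sum_{\nu\in\mathbb Z^d}(1+|\nu|)^{-m}\big|(g,\psi[\chi_0e^{i\nu\cdot y}])\big| .$$

Hence all moments of $\tau^\alpha N_m$ are bounded, and $\mathbb P(N_m>\tau^{-\alpha+1/10})$ decays faster than any power of $\tau$.

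Let $\mathcal B$ consist of $k>20d(\alpha+2)$ real orthonormal functions in $C_c^\infty(B_1)$. By Plancherel's formula, the covariance of $(\tau^\alpha\operatorname{Re}(g,\psi[\chi]))_{\chi\in\mathcal B}$ tends uniformly to $\frac12|\xi|^{-2\alpha}I$. Thus

$$\mathbb P\Big(\max_{\chi\in\mathcal B}|(g,\psi[\chi])|\le\tau^{-\alpha-1/10}\Big)\le C\tau^{-k/10}.$$

Both this maximum and $N_m$ are Lipschitz in $(x_0,\xi)$ with constant $C\tau\|g\|$. Take a net of mesh $\tau^{-\alpha-2}$, which has $O(\tau^{2d(\alpha+2)})$ points. By the Borel–Cantelli lemma, almost surely (3.3) holds on the compact set for all large $\tau\in2^{\mathbb N}$.

Finally, fix $\alpha$, $m$ and $\mathcal B$ as above, and exhaust $D\times(\mathbb R^d\setminus\{0\})$ by compact sets $\mathcal C_j$. Choose $\tau_j\ge j$ so that the packets centred in $\mathcal C_j$ are supported in $D$ for $\tau\ge\tau_j$. The set of $g$ satisfying (3.3) on $\mathcal C_j$ for some dyadic $\tau\ge\tau_j$ is open in $L^2(D)$. It has full measure under a nondegenerate Gaussian law, so it is dense. Every $g$ in the intersection of these sets satisfies Assumption 4. ∎

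## References

[1] P. Niu, T. Helin, Z. Zhang, An inverse random source problem in a stochastic fractional diffusion equation, *Inverse Problems* 36 (2020), 045002.

[2] X. Feng, P. Li, X. Wang, An inverse random source problem for the time fractional diffusion equation driven by a fractional Brownian motion, *Inverse Problems* 36 (2020), 045008.

[3] D. Nie, W. Deng, An inverse random source problem for the time-space fractional diffusion equation driven by fractional Brownian motion, arXiv:2106.00917.

[4] Q. Lü, Carleman estimate for stochastic parabolic equations and inverse stochastic parabolic problems, arXiv:1107.5774.

[5] Y. Li, Q. Lü, M. Qian, Y. Wang, A geometric inverse source problem for stochastic parabolic equations, arXiv:2608.01351.

[6] Q. Lü, Y. Wang, Stability estimates for the inverse recovery of drift and diffusion point sources in stochastic parabolic equations, arXiv:2609.14009.

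[7] M. Lassas, L. Päivärinta, E. Saksman, Inverse scattering problem for a two dimensional random potential, *Comm. Math. Phys.* 279 (2008).

[8] T. Helin, M. Lassas, L. Oksanen, Inverse problem for the wave equation with a white noise source, arXiv:1308.4879.

[9] G. S. Alberti, S. Sanna, M. Santacesaria, Inverse problems with a single random experiment, arXiv:2612.13517.

[10] R. Song, L. Zhang, Optimal estimation and uncertainty quantification for stochastic inverse problems via variational Bayesian methods, arXiv:2503.10199.

[11] G. Xu, H. Liu, L. Tong, T. Kailath, A least-squares approach to blind channel identification, *IEEE Trans. Signal Process.* 43 (1995).

[12] K. Abed-Meraim, P. Loubaton, E. Moulines, A subspace algorithm for certain blind identification problems, *IEEE Trans. Inform. Theory* 43 (1997).

[13] H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971).

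[14] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

[15] N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, *J. Math. Pures Appl.* 36 (1957).

[16] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[17] L. Schwartz, *Étude des sommes d'exponentielles réelles*, Hermann, 1943.
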